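\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\hBP}{\widehat{\mathbb{P}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hu}{\widehat{u}}
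\newcommand{\hp}{\widehat{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nh}{N_{\mathrm{hum}}}
\newcommand{\TO}{\widetilde{O}}
\newcommand{\ouralg}{\texttt{ROBIN}}

\title{Near-Minimax Reward-Agnostic Preference-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-agnostic Preference-based Reinforcement Learning (PbRL), the learner must choose all of its trajectory comparisons before it sees any human feedback. Existing guarantees for this problem multiply at least the square of the feature dimension by an exponential of the largest return $\rmax$. We show that this product can be avoided. For linear rewards with $d$ features at each of $H$ steps and unknown transitions, we give an algorithm that finds an $\eps$-optimal policy with probability $1-\delta$ from a single batch of
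\[
O\Big(\frac{H^2d^2\,\rmax+Hd\,e^{\rmax}\log(1/\delta)}{\eps^2}\Big)
\]
comparisons. The corresponding bound of Zhan, Uehara, Sun and Lee is $\TO(e^{4\rmax}H^5d^2/\eps^2)$, and it needs a more accurate transition model. We also prove a lower bound. When $d\geq6\rmax$, it matches the exponential term up to a universal constant and the whole bound up to a factor $O(\log(Hd))$.
\end{abstract}

\section{Introduction}

People often find it easier to say which of two behaviors is better than to write down a reward function. Preference-based Reinforcement Learning (PbRL) builds on this observation by training an agent from comparisons between trajectories \citep{christiano2017,ouyang2022}. Human labels are usually its most expensive resource, and they are easiest to obtain when all questions can be sent to the annotators at once.

\citet{zhan2024} formalized this workflow as \emph{reward-agnostic} PbRL. The learner explores without feedback, submits one batch of trajectory pairs, and computes a policy from the answers. Their main theorem concerns linear rewards with $d$ features at each of $H$ steps and Bradley-Terry-Luce (BTL) labels. It states that their algorithm \texttt{REGIME} is $\eps$-optimal after
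\begin{align}\label{eq:old}
\TO\Big(\frac{\kappa^2B^2R^4H^5d^2\log(1/\delta)}{\eps^2}\Big),\qquad \kappa=2+e^{2\rmax}+e^{-2\rmax},
\end{align}
labels. Here $B,R$ are norm bounds and $\rmax$ bounds the return of a trajectory. Later work lowered the power of $\kappa$ \citep{schlaginhaufen2025}. These analyses treat every comparison as if it fell on the flattest part of the sigmoid, so the exponential factor multiplies the entire dimension dependence. That may seem unavoidable for a learner who has seen no labels and cannot tell which trajectories are evenly matched.

We show that it is avoidable. Among many trajectories with returns in $[0,\rmax]$, most have many others of similar return. Comparing \emph{all} pairs therefore produces many informative comparisons, whatever the reward is. Only a few directions remain poorly measured, and their total cost is comparable to the worst-case cost of one direction. Our contributions are the following.

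\begin{itemize}
\item We propose \ouralg, which finds $O(Hd)$ representative trajectories and runs a round-robin tournament among them. It uses $O((H^2d^2\rmax+Hd\,e^{\rmax}\log(1/\delta))/\eps^2)$ labels (Theorem~\ref{thm:main}). The bound holds for every $\eps\leq1$, and it has no hidden logarithms, no burn-in term and no dependence on $B$ or $R$.
\item We also reduce the interaction with the environment. The accuracy required of the transition model no longer depends on $d$. Beyond model estimation, $\TO(Hd\,\rmax/\eps)$ episodes suffice, whereas \texttt{REGIME} uses two episodes per label.
\item We prove that every reward-agnostic learner needs $\Omega((H^2d^2+Hd\,e^{\rmax}\log(1/\delta))/\eps^2)$ labels when $d\geq6\rmax$, even if the transitions are known and deterministic (Theorem~\ref{thm:lower}). For all $d,H\geq2$ and small $\eps$, our upper bound is optimal up to a factor $O(\rmax^3)=O(\log^3\kappa)$.
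\end{itemize}

\subsection{Related Works}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Setting & Queries & Labels $\times\,\eps^2$\\
\midrule
\citet{zhan2024} & MDP & one batch & $\kappa_0^2D^2$\\
\citet{wang2023} & MDP & adaptive & $\kappa_0^2D^3$\\
\citet{schlaginhaufen2025} & MDP & one batch & $\kappa_0D^3$\\
\citet{das2024} & contextual bandit & adaptive & $\kappa_0D^2$\\
\midrule
Theorem~\ref{thm:main} & MDP & one batch & $D^2\log\kappa_0+\kappa_0D$\\
Theorem~\ref{thm:lower} ($d\geq6\rmax$) & MDP & one batch & $\Omega(D^2+\kappa_0D)$\\
\bottomrule
\end{tabular}
\caption{Label complexity at constant confidence. $D$ is the total number of reward parameters ($D=Hd$ here). Every earlier bound is credited with the smallest possible sigmoid constant, $\kappa_0=1/\sigma'(\rmax)\asymp e^{\rmax}$, and its logarithms, norm bounds and further horizon factors are omitted.}
\label{tab:compare}
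\end{table}

The theory of PbRL includes regret minimization \citep{pacchiano2021,chen2022} and offline learning \citep{zhu2023}. Table~\ref{tab:compare} lists the guarantees closest to ours. The method of \citet{schlaginhaufen2025} is computationally efficient given an RL oracle, which we do not claim for ours. \citet{scheid2024} obtain nearly matching bounds for non-adaptive designs in contextual bandits whose rewards are bounded by a constant, so the exponential factor does not arise there. In bandits with \emph{adaptive} queries, that factor can be removed \citep{chen2025} or moved to a lower-order term \citep{benyahmed2026}. Theorem~\ref{thm:lower} shows that neither is possible with one batch.

Our exploration step builds a volumetric spanner \citep{hazan2016}. We adapt the determinant-increasing local search of \citet{bhaskara2023} to vectors that can only be obtained by running policies. Our estimation step concerns the classical BTL model \citep{bradley1952}, where errors have been related to the spectrum and the effective resistances of a graph Laplacian \citep{shah2016,hendrickx2020,bong2022,chen2023,han2026}. Like \citet{chen2023} and \citet{han2026}, we linearize the likelihood equations at the truth and bound the remainder, using the self-concordance of the logistic loss \citep{bach2010}. The vertex leverage scores in Lemma~\ref{lem:leverage} also appear in \citet{han2026}. What we add are bounds on these quantities for a round robin with an arbitrarily wide range of scores, and a remainder estimate that costs no additional samples.

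\section{Preliminaries}

We work in the model of \citet{zhan2024}.

\subsection{MDPs with Linear Reward Parametrization}

An episodic MDP has states $\SC$, actions $\A$, horizon $H$, initial distribution $P_0^*$, transition kernels $P_h^*$ and rewards $r_h^*:\SC\times\A\to[0,1]$. The dynamics and rewards are unknown. The return of a trajectory $\tau=(s_h,a_h)_{h=1}^H$ is $r^*(\tau)=\sum_hr_h^*(s_h,a_h)$. All returns are at most a known number $\rmax\in[1,H]$.

\paragraph{Policies and value functions.} Let $\Pi$ be any class of Markov policies. We write $\BP^\pi$ and $\E^\pi$ for the law of the trajectory under $\pi$ and its expectation. We set $V^\pi=\E^\pi[r^*(\tau)]$ and let $\pi^*$ maximize $V^\pi$ over $\Pi$; maxima over $\Pi$ are assumed to be attained. A policy $\pi$ is \emph{$\eps$-optimal} if $V^\pi\geq V^{\pi^*}-\eps$. A trajectory is \emph{feasible} if some policy can generate it.

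\begin{assumption}[Linear rewards]\label{ass:linear}
There are known features $\phi_h(s,a)\in\R^d$ and unknown vectors $\theta_h^*\in\R^d$ with $r_h^*(s,a)=\langle\phi_h(s,a),\theta_h^*\rangle$, $\|\phi_h(s,a)\|\leq R$ and $\|\theta_h^*\|\leq B$.
\end{assumption}

\paragraph{Notation.} Concatenating over $h$ gives $\phi(\tau),\theta^*\in\R^{Hd}$ with $r^*(\tau)=\langle\phi(\tau),\theta^*\rangle$. The vector $\theta^*$ lies in the known compact convex set
\[
\Theta=\{\theta\in\R^{Hd}:\ \|\theta_h\|\leq B\text{ for all }h,\ \ 0\leq\langle\phi(\tau),\theta\rangle\leq\rmax\text{ for all }\tau\}.
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, $M^+$ for the pseudoinverse, and $\one$ for the all-ones vector. The symbols $O$ and $\Omega$ hide only universal constants, and $\TO$ also hides logarithms.

\subsection{Preference-Based Reinforcement Learning}

A query is a pair of feasible trajectories, which need not share their initial state. A learner is \emph{reward-agnostic} if it fixes its whole list of queries before it receives any label. We denote the length of the list by $\Nh$.

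\begin{assumption}[BTL preferences]\label{ass:btl}
Each time a pair $(\tau,\tau')$ is queried, $\tau$ is preferred with probability $\sigma(r^*(\tau)-r^*(\tau'))$, independently of the past, where $\sigma(t)=1/(1+e^{-t})$.
\end{assumption}

In particular, a pair may be queried several times. \texttt{REGIME} does so whenever its rollouts coincide, and \citet{wang2023} do so by design.

\section{Algorithm: \ouralg}\label{sec:alg}

To deal with unknown transitions we use the same oracle as \citet{zhan2024}, who discuss implementations for tabular and low-rank MDPs \citep{jin2020,agarwal2020}.

\begin{definition}[Reward-free RL oracle]\label{def:oracle}
The oracle $\mathcal{P}(\Pi,\eps',\delta)$ interacts with the environment without feedback and outputs a model $\hP$. With probability at least $1-\delta$, the model satisfies $\|\hP_0-P_0^*\|_1\leq\eps'$ and $\E^\pi\|\hP_h(\cdot|s_h,a_h)-P_h^*(\cdot|s_h,a_h)\|_1\leq\eps'$ for all $\pi\in\Pi$ and all $h$.
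\end{definition}

We write $\hBP^\pi$ and $\hE^\pi$ for probabilities and expectations in the model $\hP$.

\subsection{Algorithm}

Let $x(\tau)=(\phi(\tau),1)\in\R^{Hd+1}$. The extra coordinate is needed because comparisons determine returns only up to a common shift. Algorithm~\ref{alg:main} keeps a list $\tau^1,\dots,\tau^n$ of $n=4(Hd+1)$ observed trajectories, which we call the \emph{core}. Repetitions are allowed. The current core defines
\[
\Sigma=\lambda I+\sum_{i=1}^nx(\tau^i)x(\tau^i)^\top,\qquad U=\{\tau:\|x(\tau)\|_{\Sigma^{-1}}>1\},
\]
and we call the trajectories in $U$ \emph{uncovered}.

\begin{algorithm}[t]
\caption{\ouralg: Round Robin on a Core of Trajectories}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: parameters $\eps',\delta,\eta,\lambda$, episode budget $K$, number of repetitions $k$.
\State $\hP\gets\mathcal{P}(\Pi,\eps',\delta/4)$.
\State Run any policy once, and let the core consist of $n$ copies of the trajectory.\label{line:start}
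\For{$t=1,\dots,K$}
\State If $\hBP^\pi(U)\leq2\eta$ for all $\pi\in\Pi$, \textbf{break}.\label{line:test}
\State Run a policy with $\hBP^\pi(U)>2\eta$ in the \textbf{environment}, obtaining $\tau$.
\If{$\tau\in U$}
\State Add $\tau$ to the core, and let $\Sigma'=\Sigma+x(\tau)x(\tau)^\top$.
\State Delete a member $\tau'$ of the core with the smallest $\|x(\tau')\|_{(\Sigma')^{-1}}$. Update $\Sigma,U$.
\EndIf
\EndFor\label{line:end}
\State Send $k$ copies of every pair $(\tau^i,\tau^j)$, $i<j$, to the \textbf{human experts}.\label{line:query}
\State Compute $\hu$ by \eqref{eq:mle} and $\hth$ by \eqref{eq:ls}.\label{line:fit}
\State Return $\hpi\in\arg\max_{\pi\in\Pi}\hE^\pi[\langle\phi(\tau),\hth\rangle]$.\label{line:plan}
\end{algorithmic}
\end{algorithm}

\paragraph{Step 1: Building the core (Lines \ref{line:start}--\ref{line:end}).} While some policy appears likely to produce an uncovered trajectory, we run it and swap any such trajectory into the core. The model is used only to suggest policies and to decide when to stop. It does not enter $\Sigma$, so its error is not amplified by the dimension.

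\paragraph{Step 2: Collecting preferences (Line \ref{line:query}).} All $\Nh=k\binom n2$ queries are submitted together. Let $\hp_{ij}$ be the fraction of the $k$ labels that prefer $\tau^i$ to $\tau^j$.

\paragraph{Step 3: Learning the reward (Line \ref{line:fit}).} We first give each member of the core a free score and fit the scores by maximum likelihood:
\begin{align}\label{eq:mle}
\hu=\arg\max_{v\in\R^n,\,v\perp\one}\ \sum_{i<j}\Big[\hp_{ij}\log\sigma(v_i-v_j)+(1-\hp_{ij})\log\sigma(v_j-v_i)\Big].
\end{align}
If there is no maximizer, we set $\hu=0$. We then regress the scores on the features:
\begin{align}\label{eq:ls}
\hth\in\arg\min_{\theta\in\Theta}\ \min_{c\in\R}\ \sum_{i=1}^n\big(\langle\phi(\tau^i),\theta\rangle+c-\hu_i\big)^2.
\end{align}

\paragraph{Step 4: Planning (Line \ref{line:plan}).} We optimize the fitted reward in the estimated model.

\begin{remark}
Problems \eqref{eq:mle} and \eqref{eq:ls} are convex. Line~\ref{line:test}, like the design step of \texttt{REGIME}, is an optimization over $\Pi$ that uses no samples but may be computationally hard. Our guarantees are statistical.
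\end{remark}

\subsection{Analysis}

Our main result is the following. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. For a sufficiently large universal constant $C$, let
\begin{gather*}
\eps'\leq\frac{\eps}{10H\rmax},\qquad \eta=\frac{\eps}{20\rmax},\qquad \lambda=\frac{\eps^2}{32(4HB^2+\rmax^2)},\\
K=\Big\lceil\frac{2J+8\log(4/\delta)}{\eta}\Big\rceil,\qquad
k=\Big\lceil\frac{C}{\eps^2}\Big(\rmax+\frac{e^{\rmax}\log(4/\delta)}{n}\Big)\Big\rceil,
\end{gather*}
where $J=3(Hd+1)\log(1+4(HR^2+1)/\lambda)$. Under Assumptions~\ref{ass:linear} and \ref{ass:btl}, Algorithm~\ref{alg:main} returns an $\eps$-optimal policy with probability at least $1-\delta$. It is reward-agnostic, it runs at most $K+1=\TO(Hd\,\rmax/\eps)$ episodes outside the oracle call, and
\[
\Nh=O\Big(\frac{H^2d^2\,\rmax+Hd\,e^{\rmax}\log(1/\delta)}{\eps^2}\Big).
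\]
\end{theorem}

The label complexity does not depend on $\Pi$ or on the transitions. Since the queries do not depend on the reward, one list can be reused for many tasks. Relative to \eqref{eq:old}, the exponential factor drops from $e^{4\rmax}$ to $e^{\rmax}$, and its coefficient drops from $B^2R^4H^5d^2$ to $Hd$. Relative to $\kappa_0D^2$, the smallest earlier entry of Table~\ref{tab:compare}, the saving is of order $\min\{Hd,\,e^{\rmax}/\rmax\}$.

The demands on the environment are also smaller. \citet{zhan2024} require $\eps'\leq\eps/(6BR\sqrt{H^5d\log\Nh})$. Returns never exceed $HBR$, so when $HBR\geq1$ we may take $\rmax\leq HBR$, and our tolerance is then larger by a factor $\Omega(\sqrt{Hd})$. For tabular transitions they report $\TO((|\SC|^2|\A|d+\kappa^2d^2)/\eps^2)$ episodes in total, suppressing $B,R,H$. With the same oracle and conventions, Theorem~\ref{thm:main} gives $\TO(|\SC|^2|\A|/\eps^2+d/\eps)$.

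The main ingredient is a bound for round-robin tournaments, proved in Appendix~\ref{app:tournament}.

\begin{proposition}\label{prop:tournament}
There is a universal constant $C_0$ with the following property. Let $n\geq2$, $r\geq1$, $\ell\geq1$ and $u\in[0,r]^n$, and let $u^\circ$ be $u$ with its mean subtracted. Let $k\hp_{ij}\sim\mathrm{Bin}(k,\sigma(u_i-u_j))$ independently for $i<j$, and put $\Gamma=r+e^r\ell/n$. If $k\geq C_0\Gamma$, then with probability at least $1-e^{-\ell}$ the maximizer in \eqref{eq:mle} exists and
\[
\|\hu-u^\circ\|^2\leq C_0\,\Gamma/k.
\]
\end{proposition}

Bounding every eigenvalue of the Fisher information by the worst one would give a squared error of order $e^r/k$. Proposition~\ref{prop:tournament} divides the exponential by $n$, both in the error and in the number of repetitions it requires.

\begin{remark}
Suppose the bound $\rmax$ is known only for feasible trajectories. One may then replace $\rmax$ by $H$ in $\Theta,\eps',\eta$ and $\lambda$. The proof and the value of $k$ are unchanged, because Proposition~\ref{prop:tournament} is applied only to the core.
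\end{remark}

\section{Lower Bounds for Reward-Agnostic PbRL}\label{sec:lower}

We now show that little room for improvement remains. In this section $\Pi$ contains all Markov policies, $B=R=2$, and the learner is given the transitions. A learner is \emph{$(\eps,\delta)$-correct} if it returns an $\eps$-optimal policy with probability at least $1-\delta$ on every finite MDP that satisfies our assumptions with parameters $(d,H,\rmax)$.

\begin{theorem}\label{thm:lower}
Let $d,H\geq2$, $1\leq\rmax\leq H$, $\eps\in(0,1/16]$ and $\delta\in(0,1/8]$. There is a universal constant $c>0$ such that every $(\eps,\delta)$-correct reward-agnostic learner with a budget of $N$ labels satisfies:
\begin{enumerate}
\item[(i)] $N\geq cH^2d^2/\eps^2$;
\item[(ii)] $N\geq cHd\,e^{\rmax}\log(1/\delta)/\eps^2$, if $d\geq6\rmax$;
\item[(iii)] $N\geq cHd\,e^{\rmax}\log(1/\delta)/(\rmax^3\eps^2)$, if $\eps\leq1/(16\rmax)$.
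\end{enumerate}
The hard instances for (i) and (ii) have deterministic transitions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) is the standard hypercube argument for linear bandits \citep{lattimore2020}; see \citet{scheid2024} for a bound of this order with comparisons. In part (ii), the learner must decide between two trajectories of high return. One is hidden among $\Omega(Hd)$ candidates, and the other among exponentially many rivals. A query chosen in advance involves the right candidate with probability $O(1/(Hd))$, and even then its opponent usually has return $O(1)$.

Suppose $d\geq6\rmax$. By (i) and (ii), the bound of Theorem~\ref{thm:main} exceeds the minimax label complexity by a factor of at most
\[
O\big(\min\{\rmax,\ 1+Hd\,\rmax e^{-\rmax}\}\big)=O(\log(Hd)).
\]
This factor is a constant when $\rmax=O(1)$. It is also a constant when $\rmax\geq2\log(Hd)$, and the minimax label complexity is then of order exactly $Hd\,e^{\rmax}\log(1/\delta)/\eps^2$. Without any condition on $d$, parts (i) and (iii) leave a gap of $O(\rmax^3)$ for $\eps\leq1/(16\rmax)$.

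\section{Summary}

A round robin on $O(Hd)$ well-chosen trajectories is a nearly optimal experimental design for reward-agnostic PbRL. The cost of sigmoid saturation is linear in the number of reward parameters, and a single batch cannot avoid it. We have not determined whether the factor $\rmax$ in the quadratic term is necessary, or the exact power of $\rmax$ in the exponential term when $d<6\rmax$. Attaining our rate with a computationally efficient or model-free algorithm is also open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The episode and label counts follow from the choices of $K$, $k$ and $n$. To prove that $\hpi$ is $\eps$-optimal, we use two facts about Step 1. Their proofs follow in Appendices~\ref{app:tv} and \ref{app:cover}.

\begin{lemma}\label{lem:tv}
If the oracle succeeds, then $|\BP^\pi(E)-\hBP^\pi(E)|\leq\eta$ for every $\pi\in\Pi$ and every measurable set $E$ of trajectories.
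\end{lemma}

\begin{lemma}\label{lem:cover}
Given that the oracle succeeds, with probability at least $1-\delta/4$ the final core satisfies $\hBP^\pi(U)\leq2\eta$ for all $\pi\in\Pi$.
\end{lemma}

Condition on the final core and let $u_i=r^*(\tau^i)$. Apply Proposition~\ref{prop:tournament} with $r=\rmax$ and $\ell=\log(4/\delta)$. If $C\geq32C_0$, then with probability at least $1-\delta/4$,
\begin{align}\label{eq:scores}
\|\hu-u^\circ\|^2\leq\eps^2/32.
\end{align}
With probability at least $1-\delta$, the oracle succeeds, the conclusion of Lemma~\ref{lem:cover} holds, and \eqref{eq:scores} holds. We work on this event.

The fitted vector in \eqref{eq:ls} is the Euclidean projection of $\hu$ onto the closed convex set $\{(\langle\phi(\tau^i),\theta\rangle+c)_{i\leq n}:\theta\in\Theta,\ c\in\R\}$. This set contains $u^\circ$, so the fitted vector is at least as close to $u^\circ$ as $\hu$ is. Write $\hr(\tau)=\langle\phi(\tau),\hth\rangle$, let $\bar c$ be the average of $\hr-r^*$ over the core, and put $f=\hr-r^*-\bar c$. Subtracting the average minimizes a sum of squares, so
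\[
\sum_{i=1}^nf(\tau^i)^2\leq\eps^2/32.
\]
Since $\hth,\theta^*\in\Theta$, we also have $|\bar c|\leq\rmax$, and $|f|\leq2\rmax$ everywhere.

Now $f(\tau)=\langle x(\tau),v\rangle$ for $v=(\hth-\theta^*,-\bar c)$, and $\|v\|^2\leq4HB^2+\rmax^2$. By the choice of $\lambda$,
\[
\|v\|_\Sigma^2=\lambda\|v\|^2+\sum_{i=1}^nf(\tau^i)^2\leq\eps^2/16.
\]
The Cauchy-Schwarz inequality gives $|f(\tau)|\leq\eps/4$ for $\tau\notin U$. By Lemma~\ref{lem:cover}, $|\hE^\pi f|\leq\eps/4+4\rmax\eta$ for every $\pi\in\Pi$. By Lemma~\ref{lem:tv}, $|\E^\pi r^*-\hE^\pi r^*|\leq\rmax\eta$. Therefore
\begin{align*}
V^{\pi^*}-V^{\hpi}
&\leq2\rmax\eta+\big(\hE^{\pi^*}\hr-\hE^{\hpi}\hr\big)+\big(\hE^{\hpi}f-\hE^{\pi^*}f\big)\\
&\leq2\rmax\eta+0+\eps/2+8\rmax\eta=\eps,
\end{align*}
where the second step uses the definition of $\hpi$. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

For $0\leq j\leq H$, let $Q_j$ be the law of the trajectory under $\pi$ when the first $j$ states are drawn from $P^*$ and the others from $\hP$. The laws $Q_{j-1}$ and $Q_j$ differ only in the kernel that generates $s_j$. Under both, the history before $s_j$ has its true law. Definition~\ref{def:oracle} thus gives $\|Q_j-Q_{j-1}\|_1\leq\eps'$. Summing over $j$ gives $\|\BP^\pi-\hBP^\pi\|_1\leq H\eps'\leq2\eta$, which is the claim. \qed

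\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We first bound the number of swaps. Adding $\tau\in U$ multiplies $\det\Sigma$ by $1+\|x(\tau)\|_{\Sigma^{-1}}^2>2$. The numbers $\|x(\tau')\|^2_{(\Sigma')^{-1}}$, over the $n+1$ members $\tau'$ of the enlarged core, have sum
\[
\Tr\big((\Sigma')^{-1}(\Sigma'-\lambda I)\big)\leq Hd+1.
\]
The smallest is therefore below $1/4$, and deleting that member multiplies the determinant by more than $3/4$. Each swap thus multiplies $\det\Sigma$ by at least $3/2$. On the other hand, the AM-GM inequality shows that at all times
\[
\lambda^{Hd+1}\leq\det\Sigma\leq\big(\lambda+4(HR^2+1)\big)^{Hd+1}.
\]
Since $1/\log(3/2)<3$, there are at most $J$ swaps.

Let $Y_t=1$ if iteration $t$ makes a swap or the loop has broken at or before iteration $t$, and let $Y_t=0$ otherwise. By Lemma~\ref{lem:tv}, every policy run in the loop has $\BP^\pi(U)\geq\eta$. Hence $Y_t=1$ with conditional probability at least $\eta$ given the past, and $\sum_{t\leq K}Y_t$ stochastically dominates $\mathrm{Bin}(K,\eta)$. If the loop never breaks, this sum is at most $J\leq K\eta/2$. By the Chernoff bound, that has probability at most $e^{-K\eta/8}\leq\delta/4$. \qed

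\section{Proof of Proposition~\ref{prop:tournament}}\label{app:tournament}

Let $z_{ij}=e_i-e_j$, $p_{ij}=\sigma(u_i-u_j)$ and $w_{ij}=p_{ij}(1-p_{ij})=\sigma'(u_i-u_j)$. Define
\[
L=\sum_{i<j}w_{ij}z_{ij}z_{ij}^\top,\qquad \RC_{ij}=z_{ij}^\top L^+z_{ij},\qquad \mu=\frac{e^r}{n},\qquad t=\sqrt{\frac{\Gamma}{k}}.
\]
Thus $L$ is the Fisher information of one round, $\RC_{ij}$ is an effective resistance, and $\Gamma=r+\mu\ell$. Let $\bar L$ be the Laplacian with weights $\bar w_{ij}=e^{-|u_i-u_j|}$. Since $\sigma'(s)=1/(2+e^s+e^{-s})$,
\begin{align}\label{eq:compare}
\bar w_{ij}/4\leq w_{ij}\leq\bar w_{ij},\qquad L^+\preceq4\bar L^+.
\end{align}
Moreover $\bar L\succeq e^{-r}(nI-\one\one^\top)$. Hence $\RC_{ij}\leq8\mu$, and $\|f\|\leq2\sqrt\mu\|f\|_L$ for all $f\perp\one$.

We measure vectors $f\perp\one$ in the norm
\[
\|f\|_\star=\|f\|+\Big(\mu\sum_{i<j}w_{ij}(f_i-f_j)^4\Big)^{1/4}.
\]
Its second term will control the nonlinear part of the likelihood equations. As $(f_i-f_j)^2\leq2\|f\|^2\leq8\mu\|f\|_L^2$, that term is at most $8^{1/4}\sqrt\mu\|f\|_L$. Consequently
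\begin{align}\label{eq:star}
\|f\|_\star\leq4\sqrt\mu\,\|f\|_L.
\end{align}

We need three lemmas, which are proved in Appendices~\ref{app:trace}--\ref{app:linear}. The first two are deterministic and are used to prove the third.

\begin{lemma}\label{lem:trace}
$\Tr(L^+)\leq60(r+\mu)$.
\end{lemma}

\begin{lemma}\label{lem:leverage}
For every $i$, $\sum_{j\neq i}w_{ij}\RC_{ij}\leq56$.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $g=L^+\sum_{i<j}(\hp_{ij}-p_{ij})z_{ij}$. If $k\geq8\Gamma$, then $\|g\|_\star\leq C_1t$ with probability at least $1-e^{-\ell}$, where $C_1$ is a universal constant.
\end{lemma}

Set $C_2=C_1+4$ and $C_0=C_2^4$, so that $k\geq8\Gamma$ and $t\leq C_2^{-2}$. We work on the event of Lemma~\ref{lem:linear}. We look for a solution of the likelihood equations of the form $u^\circ+g+f$, with $f$ in the compact convex set
\[
\mathcal B=\{f\perp\one:\ \sqrt\mu\,\|f\|_L\leq t\}.
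\]
For $f\in\mathcal B$, put $\Delta=g+f$ and $\Delta_{ij}=\Delta_i-\Delta_j$. By \eqref{eq:star}, $\|\Delta\|_\star\leq C_2t$, and so $|\Delta_{ij}|\leq\sqrt2C_2t\leq1$. Define $\rho_{ij}$ by
\begin{align}\label{eq:taylor}
\sigma(u_i-u_j+\Delta_{ij})=p_{ij}+w_{ij}(\Delta_{ij}+\rho_{ij}).
\end{align}
Since $|\sigma''|\leq\sigma'$, we have $|\sigma'(y+s)/\sigma'(y)-1|\leq e^{|s|}-1$ for all $y,s$. Integrating in $s$ gives
\[
|\rho_{ij}|\leq e^{|\Delta_{ij}|}-1-|\Delta_{ij}|\leq\Delta_{ij}^2.
\]

Consider the continuous map $\Phi(f)=-L^+\sum_{i<j}w_{ij}\rho_{ij}z_{ij}$ on $\mathcal B$. By the Cauchy-Schwarz inequality,
\[
\|\Phi(f)\|_L^2=-\sum_{i<j}w_{ij}\rho_{ij}\langle z_{ij},\Phi(f)\rangle\leq\Big(\sum_{i<j}w_{ij}\rho_{ij}^2\Big)^{1/2}\|\Phi(f)\|_L.
\]
It follows that
\[
\sqrt\mu\,\|\Phi(f)\|_L\leq\Big(\mu\sum_{i<j}w_{ij}\Delta_{ij}^4\Big)^{1/2}\leq\|\Delta\|_\star^2\leq C_2^2t^2\leq t.
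\]
So $\Phi$ maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point. At the fixed point,
\[
L\Delta=\sum_{i<j}(\hp_{ij}-p_{ij}-w_{ij}\rho_{ij})z_{ij}.
\]
By \eqref{eq:taylor}, this says $\sum_{i<j}\big(\hp_{ij}-\sigma(u_i-u_j+\Delta_{ij})\big)z_{ij}=0$. In other words, the gradient of the objective in \eqref{eq:mle} vanishes at $u^\circ+\Delta$. The objective is strictly concave on $\one^\perp$, so $\hu=u^\circ+\Delta$ is its unique maximizer. Finally, $\|\Delta\|^2\leq C_2^2t^2\leq C_0\Gamma/k$. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

Let $0=\nu_1<\nu_2\leq\dots\leq\nu_n$ be the eigenvalues of $\bar L$, and set $1/\nu_j=0$ for $j>n$. By \eqref{eq:compare}, it suffices to show that $\sum_{j\geq2}1/\nu_j\leq15(r+\mu)$.

Suppose the items are partitioned into at most $s$ nonempty groups, and the scores in group $G$ lie in an interval of length $l_G$. Deleting the edges between groups shows that $\bar L$ dominates the block-diagonal matrix with blocks $e^{-l_G}(|G|I-\one\one^\top)$. Each block has one zero eigenvalue, and it has the eigenvalue $|G|e^{-l_G}$ with multiplicity $|G|-1$. By monotonicity of eigenvalues,
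\begin{align}\label{eq:partition}
\sum_{j>s}\frac1{\nu_j}\leq\sum_Ge^{l_G},\qquad\frac1{\nu_{s+1}}\leq\max_G\frac{e^{l_G}}{|G|}.
\end{align}

Let $m=\lceil r\rceil\leq2r$. Cutting $[0,r]$ into $m$ equal intervals gives $\sum_{j>m}1/\nu_j\leq em$. We also know that $1/\nu_2\leq\mu$. If $\mu\leq1$, the whole sum is at most $(e+1)m\leq15r$, and we are done.

Suppose that $\mu>1$. Replacing $u$ by $r\one-u$ leaves $\bar L$ unchanged, so we may assume that at least $n/2$ scores lie in $[0,r/2]$. Let $a=\max\{r/2,\log n\}<r$. The items with scores in $[0,a]$ form a group $G_0$ with
\[
e^a/|G_0|\leq2e^a/n\leq2+2\mu e^{-r/2}.
\]
The remaining interval $(a,r]$ has length at most $\log\mu$. Cut it into $j$ equal pieces. Then \eqref{eq:partition} with $s=j+1$ gives
\[
1/\nu_{j+2}\leq2+2\mu e^{-r/2}+\mu^{1/j}\qquad\text{for all }j\geq1.
\]
In the sum $\sum_{j=1}^m\mu^{1/j}$, the first term is $\mu$. The terms with $2\leq j<\log\mu$ contribute at most $\sqrt\mu\log\mu\leq\mu$, and every other term is at most $e$. Also $2me^{-r/2}\leq4re^{-r/2}\leq3$. Altogether,
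\[
\sum_{j\geq2}\frac1{\nu_j}\leq\frac1{\nu_2}+\sum_{j=1}^m\frac1{\nu_{j+2}}+\sum_{j>m}\frac1{\nu_j}\leq\mu+(2m+3\mu+2\mu+em)+em\leq15r+6\mu.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:leverage}}\label{app:leverage}

Fix $i$. Let $I=\{j\neq i:u_j\geq u_i\}$, and let $\alpha_j=\bar w_{ij}=e^{-(u_j-u_i)}$ for $j\in I$. We identify quadratic forms with symmetric matrices and define $Q(f)=\sum_{j\in I}\alpha_j(f_j-f_i)^2$. By \eqref{eq:compare}, $\sum_{j\in I}w_{ij}\RC_{ij}\leq4\Tr(Q\bar L^+)$. The items with lower scores are handled by reflection, so it suffices to prove that $\Tr(Q\bar L^+)\leq7$. We may assume $I\neq\emptyset$.

We use the following fact:
\begin{align}\label{eq:rank}
0\preceq M\preceq c\bar L\quad\Longrightarrow\quad\Tr(M\bar L^+)\leq c\cdot\mathrm{rank}(M).
\end{align}
It holds because $(\bar L^+)^{1/2}M(\bar L^+)^{1/2}$ has eigenvalues in $[0,c]$ and rank at most $\mathrm{rank}(M)$.

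For nonempty $S\subseteq I$, let $\alpha(S)=\sum_{j\in S}\alpha_j$, let $\bar f_S$ be the $\alpha$-weighted mean of $f$ on $S$, and let
\[
V_S(f)=\sum_{j\in S}\alpha_j(f_j-\bar f_S)^2=\sum_{j,l\in S,\ j<l}\frac{\alpha_j\alpha_l}{\alpha(S)}(f_j-f_l)^2.
\]
Set $V_\emptyset=0$. For integers $b\geq0$, let $I_b=\{j\in I:b\leq u_j-u_i<b+1\}$ and $T_b=\bigcup_{b'\geq b}I_{b'}$. Splitting a variance into its within-group and between-group parts gives $V_{T_b}=V_{I_b}+V_{T_{b+1}}+W_b$. Here $W_b$ is a nonnegative multiple of $(\bar f_{I_b}-\bar f_{T_{b+1}})^2$, or zero if one of the two sets is empty. Hence
\begin{align}\label{eq:decomp}
Q(f)=\alpha(I)(\bar f_I-f_i)^2+\sum_{b\geq0}\big(W_b(f)+V_{I_b}(f)\big).
\end{align}
We bound each part using the identity $\alpha_j\alpha_l=\bar w_{jl}\max\{\alpha_j,\alpha_l\}^2$, valid for $j,l\in I$.
\begin{itemize}
\item The first form in \eqref{eq:decomp} has rank one and is dominated by $Q\preceq\bar L$.
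\item For $j,l\in T_b$, the number $\max\{\alpha_j,\alpha_l\}$ is at most $\alpha(T_b)$ and at most $e^{-b}$. So $W_b\preceq V_{T_b}\preceq e^{-b}\bar L$, and $W_b$ has rank at most one.
\item If $I_b\neq\emptyset$, then $\alpha(I_b)\geq|I_b|e^{-b-1}$. So $V_{I_b}\preceq(e^{1-b}/|I_b|)\bar L$, and $V_{I_b}$ has rank at most $|I_b|$.
\end{itemize}
By \eqref{eq:rank}, $\Tr(Q\bar L^+)\leq1+(1+e)\sum_{b\geq0}e^{-b}<7$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

The vector $g$ is a sum of independent centered vectors, one per label. A label $o\in\{0,1\}$ on the pair $(a,b)$ contributes $X=(o-p_{ab})L^+z_{ab}/k$. The covariance of $g$ is $L^+LL^+/k=L^+/k$, so Lemma~\ref{lem:trace} gives $\E\|g\|^2\leq60t^2$.

We next bound the fourth moments. The vector $L^+z_{ij}$ is harmonic for $L$ at every vertex other than $i$ and $j$. By the maximum principle, its entries lie between its values at $j$ and at $i$. Therefore $|z_{ab}^\top L^+z_{ij}|\leq\RC_{ij}$ for all $a,b$. So $g_i-g_j$ has variance $s=\RC_{ij}/k$, and it is a sum of independent centered terms bounded by $s$. As $s\leq8\mu/k\leq1$, expanding the fourth power gives
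\[
\E(g_i-g_j)^4\leq3s^2+s^2\cdot s\leq4\RC_{ij}^2/k^2.
\]
From $\RC_{ij}\leq2(L^+_{ii}+L^+_{jj})$ and Lemma~\ref{lem:leverage},
\[
\sum_{i<j}w_{ij}\RC_{ij}^2\leq2\sum_iL^+_{ii}\sum_{j\neq i}w_{ij}\RC_{ij}\leq112\,\Tr(L^+).
\]
Together with Lemma~\ref{lem:trace} and $\mu\leq\Gamma$, this gives $\E[\mu\sum_{i<j}w_{ij}(g_i-g_j)^4]\leq448\cdot60\,t^4$. Jensen's inequality now yields $\E\|g\|_\star\leq21t$.

Finally, we apply Lemma~\ref{lem:talagrand} in the space $(\one^\perp,\|\cdot\|_\star)$. By \eqref{eq:star}, every summand satisfies
\[
\|X\|_\star\leq4\sqrt{\mu\RC_{ab}}/k\leq12\mu/k.
\]
Let $y\perp\one$ have dual norm at most one. Then $y^\top L^+y\leq\|L^+y\|_\star\leq4\sqrt{\mu\,y^\top L^+y}$, so $\E\langle y,g\rangle^2\leq16\mu/k$. Since $\mu\ell/k\leq t^2\leq1$, Lemma~\ref{lem:talagrand} gives $\|g\|_\star\leq C'(21t+4t+12t)$ with probability at least $1-e^{-\ell}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

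In each part, the instances share their transitions and features and differ only in $\theta^*$. The law of the query list is therefore the same on all of them. By the chain rule, the divergence between the learner's observations on two instances is the expected sum, over the list, of the divergences between the laws of the labels.

\subsection{Proof of Part (i)}

There is one state, and $\A=\{\pm1\}^{d-1}$. Let $M=H(d-1)$, $\gamma=8\eps/M$ and $\phi_h(a)=(1,a/\sqrt{d-1})$. For $\omega\in\{\pm1\}^{H\times(d-1)}$, let $\theta_h^*=(1/(2H),\gamma\sqrt{d-1}\,\omega_h)$. Then
\[
r_h^*(a)=\frac1{2H}+\gamma\langle\omega_h,a\rangle\in[0,1/H],
\]
and the norm bounds hold. The suboptimality of a policy $\pi$ is $2\gamma\sum_{h,j}\pi_h(a_j\neq\omega_{hj})\leq16\eps$. So a correct learner has expected suboptimality at most $\eps+16\eps\delta\leq3\eps$.

Flipping one entry of $\omega$ changes the logit of any query by at most $4\gamma$. By Lemma~\ref{lem:kl}, the divergence between the two laws of the observations is at most $2N\gamma^2$. By Pinsker's inequality, their total variation distance is at most $\gamma\sqrt N$. For uniformly random $\omega$, it follows that $\E\,\hpi_h(a_j\neq\omega_{hj})\geq(1-\gamma\sqrt N)/2$ for all $h,j$. Summing gives $3\eps\geq8\eps(1-\gamma\sqrt N)$, and hence $N\geq(5M/(64\eps))^2$. \qed

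\subsection{Proof of Part (ii)}

\paragraph{The MDP.} Let $m=\lfloor\rmax\rfloor$ and $q=\lfloor d/3\rfloor$, so that $q\geq2m$ and $q\geq d/4$. By Bertrand's postulate there is a prime $p\in(q/2,q]$. It satisfies $p>m$ and $p\geq d/8$. Choose orthonormal vectors $e_{1,a},e_{2,a},e_{3,a}\in\R^d$, indexed by $a\in\mathbb F_p$. Take $\lfloor H/m\rfloor$ disjoint blocks of $m$ steps, and let $(\beta,l)$ denote step $l\in\{0,\dots,m-1\}$ of block $\beta$.

There is a single initial state. The first action selects a deterministic chain of states, and later actions have no effect. There are two kinds of chains, and all features not listed are zero.
\begin{itemize}
\item A \emph{candidate} is a triple $z=(\beta,b,a)$, where $\beta$ is a block, $b\in\{0,\dots,m-1\}$ and $a\in\mathbb F_p$. Its feature at step $(\beta,l)$ is $e_{1,a+bl}$ for $l\neq b$, and $e_{2,a}$ for $l=b$.
\item A \emph{rival} is a word $y\in\mathbb F_p^m$. In every block $\beta$, its feature at step $(\beta,l)$ is $e_{3,y_l}$.
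\end{itemize}
The number of candidates is $Z=\lfloor H/m\rfloor mp\geq Hd/16$.

\paragraph{The rewards.} For a candidate $z=(\beta,b,a)$ and a rival $y$, define two instances $(z,y,\pm)$. The parameter is zero outside block $\beta$, and
\[
\theta^*_{(\beta,l)}=e_{1,a+bl}+e_{3,y_l}\quad(l\neq b),\qquad
\theta^*_{(\beta,b)}=\big(\tfrac12\pm3\eps\big)e_{2,a}+\tfrac12e_{3,y_b}.
\]
All rewards lie in $[0,1]$, only $m\leq\rmax$ steps carry reward, and the norm bounds hold. The returns are as follows.
\begin{itemize}
\item The candidate $z$ has return $m-\frac12\pm3\eps$. No other return depends on the sign.
\item The rival $y$ has return $m-\frac12$. Any rival $y'$ has return at most $\min\{m-\frac12,\ |\{l:y'_l=y_l\}|\}$.
\item Any other candidate has return at most $\min\{1,m-1\}$. Indeed, it earns nothing at step $(\beta,b)$, and two distinct affine functions on $\mathbb F_p$ agree in at most one point.
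\end{itemize}
An $\eps$-optimal policy must therefore select $z$ with probability at least $2/3$ on instance $(z,y,+)$, and with probability at most $1/3$ on instance $(z,y,-)$. A correct learner thus tells these two instances apart with error at most $\delta$ on each. Let $\KL_{z,y}$ be the divergence between its observations on them. By Lemma~\ref{lem:bh} and $\delta\leq1/8$,
\begin{align}\label{eq:need}
\KL_{z,y}\geq\log\frac1{4\delta}\geq\frac13\log\frac1\delta\qquad\text{for all }z,y.
\end{align}

\paragraph{The information in one query.} A query contributes to $\KL_{z,y}$ only if exactly one of its two trajectories follows the chain $z$. In that case let $v$ be the return of the other trajectory. The two possible logits in favor of $z$ differ by $6\eps$, and both are at least $m-1-v$. By Lemma~\ref{lem:kl}, the contribution is at most $18\eps^2e^{1-m}e^v$.

Now fix the query, and draw $z$ and $y$ independently and uniformly. The query involves $z$ with probability at most $2/Z$. Condition on such a $z$. If the other trajectory is a candidate, then $e^v\leq e$. If it is a rival, then
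\[
\E_y[e^v]\leq\Big(1+\frac{e-1}{p}\Big)^m\leq e^{e-1}<6.
\]
The law of the query list does not depend on $(z,y)$, so summing over the list gives
\[
\E_{z,y}[\KL_{z,y}]\leq\frac{216\,N\eps^2e^{1-m}}{Z}\leq\frac{3456\,N\eps^2e^{2-\rmax}}{Hd}.
\]
Comparing this with \eqref{eq:need} proves (ii). \qed

\subsection{Proof of Part (iii)}

Let $m=\min\{\lfloor\rmax\rfloor,H-1\}$, so that $m\geq\max\{1,\rmax-1\}$. Take $\lfloor(H-1)/m\rfloor$ disjoint blocks of $m$ steps within $\{2,\dots,H\}$. A candidate is now a pair $z=(\beta,a)$ with $a\in\{1,\dots,d-1\}$, and its chain has feature $e_a$ at every step of block $\beta$. There are $Z\geq Hd/(8\rmax)$ candidates. Choosing $z$ as the first action leads to its chain with probability $1/(2m-1)$, and otherwise to a chain with zero features. One further action, called \emph{safe}, leads to a chain with feature $e_d$ at steps $2,\dots,H$. All other features are zero.

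Let $\gamma=3\eps(2m-1)\leq1/2$. On instance $(z,\pm)$ with $z=(\beta,a)$, the parameter $\theta_h^*$ equals $e_a$ on the first $m-1$ steps of block $\beta$. It equals $(\frac12\pm\gamma)e_a+\frac12e_d$ on the last step of that block, and it is zero elsewhere. These instances satisfy our assumptions. The action $z$ has value
\[
\frac{m-\frac12\pm\gamma}{2m-1}=\frac12\pm3\eps,
\]
the safe action has value $\frac12$, and every other action has value $0$. As in \eqref{eq:need}, the divergence between the observations on $(z,+)$ and $(z,-)$ must be at least $\frac13\log(1/\delta)$ for every $z$.

Every chain other than that of $z$ has a return of at most $\frac12$ that does not depend on the sign. So only queries involving the chain of $z$ contribute. By Lemma~\ref{lem:kl}, each contributes at most
\[
2\gamma^2e^{3/2-m}\leq72\,\eps^2\rmax^2e^{5/2-\rmax}.
\]
Averaging over $z$ gives $\frac13\log(1/\delta)\leq(2N/Z)\cdot72\,\eps^2\rmax^2e^{5/2-\rmax}$, which proves (iii). \qed

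\section{Auxiliary Lemmas}

\begin{lemma}[{Talagrand's inequality; a consequence of \citealp[Theorem 1.1]{klein2005}}]\label{lem:talagrand}
Let $X_1,\dots,X_M$ be independent centered random vectors in a finite-dimensional space with norm $\|\cdot\|_\star$, and let $S$ be their sum. Suppose that $\|X_s\|_\star\leq b$ almost surely for all $s$, and that $\E\langle y,S\rangle^2\leq v$ for every $y$ in the dual unit ball. Then for every $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\|S\|_\star\leq C'\big(\E\|S\|_\star+\sqrt{v\ell}+b\ell\big),
\]
where $C'$ is a universal constant.
\end{lemma}

\begin{lemma}[{Bretagnolle-Huber inequality; \citealp[Theorem 14.2]{lattimore2020}}]\label{lem:bh}
For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\geq\frac12\exp(-\KL(P\|Q))$.
\end{lemma}

\begin{lemma}\label{lem:kl}
For all $s,s'\in\R$,
\[
\KL\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(\sigma(s'))\big)\leq\tfrac12(s-s')^2\min\big\{\tfrac14,\ e^{-\min\{s,s'\}}\big\}.
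\]
\end{lemma}
\begin{proof}
With $\psi(s)=\log(1+e^s)$, the divergence equals $\psi(s')-\psi(s)-\psi'(s)(s'-s)$. The claim follows from Taylor's theorem, since $\psi''(y)=\sigma'(y)\leq\min\{1/4,e^{-y}\}$.
\end{proof}

\end{document}
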